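# The Sharp Order of Band-Limited Approximation of the Maximum Function

Claude

*Autonomous unpublished manuscript*

The upper compensated convex transform approximates the maximum of $m$ variables with an error bounded in $m$, but it is only $C^{1,1}$. We determine the cost of imposing the corresponding bound on the derivatives of all orders, which confines the Fourier transform to a Euclidean ball of radius $\sigma$. The least uniform error has exact order $m^{1/4}/\sigma$. For the $\ell_p$ ball, $1\le p<\infty$, it has exact order $m^{1/(2p)}/\sigma$, with constants depending only on $p$. This order is attained by a convex, non-decreasing, symmetric function, and the lower estimate assumes none of these properties. In the Euclidean case, mollification by a band-limited probability density has error at least of order $m^{1/2}/\sigma$. Every maximum of $m$ affine functions with slopes of length at most one has a band-limited approximation, not necessarily convex, with error $O(m^{1/4}\log m/\sigma)$. If derivatives of order $k+1$ may be as large as $\sigma^k(k!)^\gamma$, where $0\le\gamma\le1/2$, the least error is $m^{(1-2\gamma)/4}/\sigma$ up to logarithmic factors.

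Keywords: Maximum function, smooth convex approximation, entire functions of exponential type, dependence on the dimension, approximate degree.

2010 Mathematics Subject Classification: 41A17, 41A29, 41A63, 42B10, 90C25.

## 1. Introduction

In this paper we find the sharp dependence on $m$ of the error made when the maximum function

$$f_m(x)=\max\{x_j:\ 1\le j\le m\},\qquad x\in\mathbb R^m,$$

is replaced by a band-limited function. Our starting point is the study by Yin and Zhang [17] of the upper compensated convex transform $C^u_\lambda(f_m)$, introduced in [19]. This function is convex, its gradient is $2\lambda$-Lipschitz with values in the standard simplex, and

$$0\le C^u_\lambda(f_m)-f_m\le\frac{m-1}{4m\lambda}. \tag{1}$$

With $\sigma=2\lambda$, the function $F=C^u_\lambda(f_m)$ therefore satisfies

$$\|\partial_h^{k+1}F\|_\infty\le\sigma^k\qquad\text{for every Euclidean unit vector }h \tag{2}$$

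when $k=0$ and $k=1$. It has no further regularity. Yin and Zhang contrast the dimension-free estimate (1) with the error $(\log m)/\lambda$ of the real analytic 'log-sum-exp' function [11]. This raises the following question: *how large must the error be if (2) is required for every $k\ge0$?* By the theorems of Paley–Wiener–Schwartz and Bernstein, the requirement says that $F$ is 1-Lipschitz and that its spectrum, the support of its Fourier transform, lies in the Euclidean ball of radius $\sigma$.

Under the usual smoothness conditions the dimension enters at most through logarithms. Samakhoana and Grimmer [14] characterised the optimal smoothings with Lipschitz gradient in the Euclidean norm, whose error is bounded in $m$. For the supremum norm the optimal error has order $\log m$ [6, 15]. Bentkus [1] controlled derivatives of any fixed order at the cost of powers of $\log m$. Gaussian smoothing (see [5]) produces an entire function, with error of order $\sqrt{\log m}$.

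The answer to our question is a power of $m$. Let $\mathcal B_p(\sigma)$ denote the real continuous functions of polynomial growth with spectrum in $\{\xi:|\xi|_p\le\sigma\}$. Our main result (Theorems 2.1 and 3.1) is that for $1\le p<\infty$, $m\ge2$ and $\sigma>0$,

$$c_p\,\frac{m^{1/(2p)}}{\sigma}\ \le\ \inf_{F\in\mathcal B_p(\sigma)}\|F-f_m\|_\infty\ \le\ C_p\,\frac{m^{1/(2p)}}{\sigma}, \tag{3}$$

with positive constants depending only on $p$. The function giving the upper estimate is convex and non-decreasing, like $C^u_\lambda(f_m)$, and for $p=2$ it satisfies (2) for all $k$. The least error under (2) thus has order $m^{1/4}/\sigma$.

The classical source of band-limited approximations is convolution with a band-limited probability density, as in the multidimensional Jackson theorem [18] and in [4]. We show that for $p=2$ this method cannot do better than $m^{1/2}/\sigma$.

The gain of a square root comes from the theorem of Nisan and Szegedy [12] that the restriction of $f_m$ to $\{0,1\}^m$, the Boolean OR function, has approximate degree of order $\sqrt m$. Høyer, Mosca and de Wolf [8] showed that this order suffices for noisy inputs, and Sherstov [16] made all bounded polynomials robust to noise by truncating a series expansion. These works suggest the case $p=1$ of (3), and our truncation in Section 2 is inspired by [16]. The Euclidean lower estimate, however, cannot be read off from the Boolean cube. The function $\sin(3|x|)/(3|x|)$ belongs to $\mathcal B_2(3)$ in every dimension, equals 1 at the origin, and is at most $1/3$ at all other points of $\{0,1\}^m$. We work instead with product measures whose factors have matching moments, a device familiar in statistics [9]. An induction over frequency scales then gives (3) without logarithmic loss. We know of no earlier determination of the order in (3) for $1<p<\infty$.

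The paper is arranged as follows. In Section 2 we construct the convex approximation. In Section 3 we prove the lower estimate, for which neither convexity nor symmetry is assumed.

In Section 4 we consider the maximum of $m$ affine functions on $\mathbb R^n$ with slopes in the Euclidean unit ball. We approximate it from $\mathcal B_2(\sigma)$ with error $Cm^{1/4}(\log m)/\sigma$, independently of $n$. This approximation is not claimed to be convex.

In Section 5 we compare (3) with mollification and with Gaussian smoothing. We replace the right hand side of (2) by $\sigma^k(k!)^\gamma$ and determine the least error for $0\le\gamma\le1/2$ within a factor $C\log^2m$. It grows like a positive power of $m$ for each $\gamma<1/2$, and it is $O(\sqrt{\log m}/\sigma)$ at the Gaussian value $\gamma=1/2$. The Appendix contains the proofs of three elementary lemmas.

We write $|x|_p$ for the $\ell_p$ norm, $|x|=|x|_2$, $p'$ for the conjugate exponent and $\mathbf 1=(1,\dots,1)$. The letters $C$ and $c$ denote positive constants depending at most on $p$. The Fourier transform is $\hat u(\xi)=\int u(x)e^{-ix\cdot\xi}dx$. We use the following standard facts [2, 7]. Fixing a variable preserves $\mathcal B_p(\sigma)$, the radii add under multiplication, and the spectral condition passes to limits of tempered distributions. Bernstein's inequality states that $\|\partial_hF\|_\infty\le\sigma|h|_{p'}\|F\|_\infty$ for bounded $F\in\mathcal B_p(\sigma)$. Finally, we fix a real even Schwartz function $\kappa$ on $\mathbb R$ with $\hat\kappa=1$ on $[-1,1]$ and $\hat\kappa=0$ outside $[-2,2]$, and we set $\kappa_R(t)=R^{-1}\kappa(t/R)$.

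## 2. A band-limited approximation of the maximum function

In this section we prove the upper estimate in (3). We first approximate the indicator function of the orthant $\{f_m\le0\}$ by a band-limited function whose mixed second derivatives have a fixed sign. Integration along the diagonal then gives a convex approximation of $f_m$.

**Theorem 2.1.** *Let $1\le p<\infty$, $m\ge2$ and $\sigma>0$. There is a convex, non-decreasing, symmetric function $F\in\mathcal B_p(\sigma)$ such that $F(x+t\mathbf 1)=F(x)+t$ for $t\in\mathbb R$ and*

$$0\le F(x)-f_m(x)\le C_p\,\frac{m^{1/(2p)}}{\sigma},\qquad x\in\mathbb R^m .$$

**Remark 2.2.** The gradient of $F$ lies in the standard simplex. For $p=2$, Bernstein's inequality therefore gives (2) for all $k$. If $g_1,\dots,g_m$ are convex functions on $\mathbb R^n$, then $F(g_1,\dots,g_m)$ is convex and approximates $\max_jg_j$ with the same error. Since $F$ is analytic, it cannot coincide with $f_m$ on an open set, so it is not tight in the sense of [17].

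We need two facts about polynomials, both proved in the Appendix. The second is a form of the classical Bernstein–Walsh inequality.

**Lemma 2.3.** *Let $m\ge2$.*

(i) *There is a polynomial $J$ of degree at most $16\sqrt m$ with $J(0)=1$ and $0\le J(t)\le(16t)^{-4}$ for $0<t\le m$.*

(ii) *There is a polynomial $q$ of degree at most $18\sqrt m$ which is non-negative, non-increasing and convex on $[0,m]$, with $q(0)=1$ and $q(1)\le1/4$.*

**Lemma 2.4.** *Let $Q$ be a polynomial of total degree at most $d$ with $|Q|\le1$ on $[0,1]^m$. Then*

$$|Q(z+v)|\le\exp\big(2d\sqrt{|v|_\infty}\big),\qquad z\in[0,1]^m,\quad v\in\mathbb C^m .$$

The main step of the construction is the following.

**Lemma 2.5.** *For every $m\ge m_0(p)$ there is a symmetric $P\in\mathcal B_p(Cm^{1/(2p)})$ such that*

(i) *$0\le P\le1$, $\partial_iP\le0$, and $\partial_i\partial_jP\ge0$ for $i\ne j$;*

(ii) *$P(x)\le3/4$ if $f_m(x)\ge1$;*

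(iii) *$1-P(x)\le C(1+|f_m(x)|)^{-3}$ if $f_m(x)\le0$.*

**Proof.** *Step 1: a function of low degree.* Put $d=18\sqrt m$. Let $Q$ be the multilinear polynomial equal to $q(z_1+\dots+z_m)$ on $\{0,1\}^m$. Its degree is at most $d$. For $z\in[0,1]^m$ we have $Q(z)=\mathbb E\,q(Z_1+\dots+Z_m)$, where the $Z_i$ are independent Bernoulli variables with means $z_i$. The derivatives of $Q$ are therefore averages of finite differences of $q$, and on the cube

$$0\le Q\le1,\qquad-1\le\partial_iQ\le0,\qquad0\le\partial_i\partial_jQ\le1 . \tag{4}$$

Also $Q(0)=1$, and $Q(z)\le1/4$ if some $z_i=1$.

Let $\chi$ be a fixed smooth non-decreasing function with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Then

$$P_0(x)=Q(\chi(x_1),\dots,\chi(x_m))$$

satisfies (i). It equals 1 where $f_m\le0$ and is at most $1/4$ where $f_m\ge1$.

*Step 2: truncation of the spectrum.* Define

$$\chi^{[k]}=\chi*\kappa_{2^{-k}},\qquad\varphi_0=\chi^{[0]},\qquad\varphi_k=\chi^{[k]}-\chi^{[k-1]}\quad(k\ge1).$$

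Each $\varphi_k$ is bounded, tends to 0 at $-\infty$, and has spectrum in $[-2^{k+1},2^{k+1}]$. The Fourier transform of $\chi-\chi^{[k]}$ is $\widehat{\chi'}(\xi)(1-\hat\kappa(2^{-k}\xi))/(i\xi)$, and each of its Schwartz seminorms decreases faster than any power of $2^{-k}$. Put $\omega(t)=(1+|t|)^{-4}$. For a suitable $C_0=C_0(p)$ and $\varepsilon_k=C_02^{-20pk}$ we obtain

$$|\varphi_k|+|\varphi_k'|+|\chi-\chi^{[k]}|+|(\chi-\chi^{[k]})'|\le\varepsilon_k\,\omega,\qquad k\ge1. \tag{5}$$

We also have $|\chi'|+|\varphi_0'|\le C\omega$.

Let $K=\lceil(\log_2m)/(4p)\rceil$, so that $\varepsilon_K\le C_0m^{-5}$. For $1\le k\le K$ let $n_k$ be the least integer such that

$$2^{-n_k}\exp\big(2d\sqrt{3\varepsilon_k}\big)\le m^{-5}. \tag{6}$$

Then $n_k\le C(2^{-10pk}d+\log m)$. For $\zeta\in\mathbb C^K$ set

$$X(\zeta,t)=\varphi_0(t)+\sum_{k=1}^K\zeta_k\varphi_k(t),\qquad H(\zeta,x)=Q\big(X(\zeta,x_1),\dots,X(\zeta,x_m)\big).$$

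This is a polynomial in $\zeta$. Let $P_1(x)$ be the sum of the coefficients of those monomials $\zeta^\alpha$ for which $\alpha_k\le n_k$ for all $k$.

The function $P_1$ is real, bounded and symmetric. Since $Q$ is multilinear, $P_1$ is a linear combination of products $\prod_{i\in S}\varphi_{k(i)}(x_i)$ in distinct variables, where $|S|\le d$ and each value $k\ge1$ occurs at most $n_k$ times. On the spectrum of such a product,

$$|\xi|_p^p\le2^pd+\sum_{k=1}^Kn_k2^{p(k+1)}\le C\big(d+m^{1/4}\log m\big)\le C\sqrt m .$$

Hence $P_1\in\mathcal B_p(Cm^{1/(2p)})$.

*Step 3: the truncation error.* Let $I\subset\{1,\dots,m\}$ have at most two elements, possibly none. Write $\partial_I=\prod_{i\in I}\partial_i$ and $\omega_I=\prod_{i\in I}\omega(x_i)$. We claim that

$$|\partial_I(P_1-P_0)(x)|\le Cm^{-4}\omega_I . \tag{7}$$

For a polynomial $h$ in one variable, the sum of the coefficients of order at most $n$ is

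$$h(1)-\frac1{2\pi i}\oint_{|\zeta|=2}\frac{h(\zeta)\,d\zeta}{\zeta^{n+1}(\zeta-1)} .$$

The second term is the integral of $h$ against a measure of total variation at most $2^{-n}$. Apply this formula in each of the $K$ variables. The difference $\partial_IP_1(x)-\partial_IH(\mathbf 1,x)$ becomes a sum over the non-empty sets $A\subset\{1,\dots,K\}$. The term belonging to $A$ integrates $\partial_IH(\zeta,x)$ against a measure of total variation at most $\prod_{k\in A}2^{-n_k}$, carried by the points with $|\zeta_k|=2$ for $k\in A$ and $\zeta_k=1$ otherwise.

At these points (5) gives $|X(\zeta,t)-\chi(t)|\le\varepsilon_K+3\sum_{k\in A}\varepsilon_k$ and $|\partial_tX(\zeta,t)|\le C\omega(t)$. By (4), Lemma 2.4 applies to $\partial_IQ$. Since $d\sqrt{\varepsilon_K}\le C$, the chain rule yields

$$|\partial_IH(\zeta,x)|\le C\omega_I\prod_{k\in A}\exp\big(2d\sqrt{3\varepsilon_k}\big).$$

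Summing over $A$ and using (6), we find

$$|\partial_IP_1(x)-\partial_IH(\mathbf 1,x)|\le C\omega_I\big((1+m^{-5})^K-1\big)\le Cm^{-4}\omega_I .$$

Next replace $\chi$ by $\chi+s(\chi^{[K]}-\chi)$ in the formula for $\partial_IP_0(x)$. The result is a polynomial in $s$. By (5) and Lemma 2.4 it is bounded by $C\omega_I$ on the complex disc $|s|\le m^4$. Its values at $s=0$ and $s=1$ are $\partial_IP_0(x)$ and $\partial_IH(\mathbf 1,x)$, and by Schwarz's lemma they differ by at most $Cm^{-4}\omega_I$. This proves (7).

*Step 4: restoring the signs.* Let $\Omega$ be the distribution function of the probability density proportional to

$$\Big(\frac{\sin t}{t}\Big)^4+\Big(\frac{\sin(t-1)}{t-1}\Big)^4 .$$

Then $c\omega\le\Omega'\le C\omega$, and $\Omega$ has spectrum in $[-4,4]$. The function

$$P_2(x)=\Big(1-\frac1{2m}\sum_{i=1}^m\Omega(x_i)\Big)^2$$

belongs to $\mathcal B_p(8)$ and satisfies

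$$\frac14\le P_2\le1,\qquad\partial_iP_2\le-\frac{\Omega'(x_i)}{2m},\qquad\partial_i\partial_jP_2=\frac{\Omega'(x_i)\Omega'(x_j)}{2m^2}\quad(i\ne j).$$

Set $P=(P_1+P_2)/2$. For large $m$ these margins exceed the error in (7). Hence $P\ge0$, the derivatives have the signs stated in (i), and (ii) holds. Both $P_1(x-t\mathbf 1)$ and $P_2(x-t\mathbf 1)$ tend to 1 as $t\to+\infty$, so monotonicity gives $P\le1$.

Finally suppose $f_m(x)\le0$. Along the ray $x-t\mathbf 1$, $t\ge0$, we have $P_0=1$. Integrating (7) along this ray gives

$$|1-P_1(x)|\le Cm^{-3}\int_{-\infty}^{f_m(x)}\omega(t)\,dt .$$

Together with $1-P_2(x)\le\Omega(f_m(x))$, this proves (iii). □

**Proof of Theorem 2.1.** We construct $F\in\mathcal B_p(Cm^{1/(2p)})$ with the stated structural properties and with $\|F-f_m\|_\infty\le C$. The theorem then follows by adding a constant and replacing $F(x)$ by $sF(x/s)$ for a suitable $s>0$. For $m<m_0$ the convolution of $f_m$ with $\prod_i\Omega'(x_i)$ will do. Assume $m\ge m_0$ and set

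$$\Pi(x)=\prod_{j=1}^\infty P\big(j^{-2}x-j^2\mathbf 1\big).$$

Since $\sum j^{-2}<2$, the spectrum of $\Pi$ lies in an $\ell_p$ ball of radius $Cm^{1/(2p)}$. By the product rule the partial products satisfy Lemma 2.5(i), and so does their limit $\Pi$ in the sense of distributions.

Parts (ii) and (iii) of that lemma give $|\Pi(x)-1_{\{f_m(x)\le0\}}|\le e(f_m(x))$, where

$$e(t)=\begin{cases}C\sum_{j\ge1}\big(j^2+j^{-2}|t|\big)^{-3},&t\le0,\\[2pt](3/4)^{\#\{j\ge1:\ j^4+j^2\le t\}},&t>0.\end{cases}$$

The function $e$ does not depend on $m$. It is integrable, because the $j$-th term of the sum has integral $1/(2j^2)$ over $t\le0$, and $e$ decreases faster than any power as $t\to+\infty$. Define

$$F(x)=\int_{\mathbb R}\big(1_{\{t\ge0\}}-\Pi(x-t\mathbf 1)\big)\,dt .$$

As $f_m(x)=\int(1_{\{t\ge0\}}-1_{\{t\ge f_m(x)\}})\,dt$, we have $\|F-f_m\|_\infty\le\int e\le C$.

The function $F$ is symmetric and non-decreasing, and $F(x+t\mathbf 1)=F(x)+t$. In particular it is Lipschitz. The integrals over $[-N,N]$ converge to $F$ pointwise and are bounded by $|f_m|+C$, so they converge as tempered distributions. Thus $F\in\mathcal B_p(Cm^{1/(2p)})$, and $\partial_i\partial_jF\le0$ for $i\ne j$.

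Convexity now follows from the smooth form of the link between submodularity and convexity [10]. The rows of $\nabla^2F$ sum to zero, so

$$h^T\nabla^2F(x)\,h=-\sum_{i<j}\partial_i\partial_jF(x)\,(h_i-h_j)^2\ge0 .\qquad\square$$

## 3. Sharpness of the error estimate

In this section we show that no band-limited function improves on the order obtained in Theorem 2.1.

**Theorem 3.1.** *Let $1\le p<\infty$, $m\ge2$ and $\sigma>0$. Every $F\in\mathcal B_p(\sigma)$ on $\mathbb R^m$ satisfies*

$$\|F-f_m\|_\infty\ge c_p\,\frac{m^{1/(2p)}}{\sigma}.$$

Let $P\in\mathcal B_p(W)$ be a function on $\mathbb R^n$ with $|P|\le1$. For complex $u\in L^1(\mathbb R)$ define

$$\Phi(u)=\int_{\mathbb R^n}P(x)\,u(x_1)\cdots u(x_n)\,dx .$$

Then $|\Phi(u)|\le\|u\|_1^n$. In particular $|\Phi|\le1$ on probability densities.

The spectral condition enters as follows. Let $u_1,\dots,u_n\in L^1(\mathbb R)$, and suppose that $l>(WR)^p$ of their Fourier transforms vanish on $[-1/R,1/R]$. Then

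$$\int_{\mathbb R^n}P(x)\,u_1(x_1)\cdots u_n(x_n)\,dx=0 . \tag{8}$$

Indeed, the Fourier transform of the tensor product vanishes on the open $\ell_p$ ball of radius $l^{1/p}/R>W$. Choose an even Schwartz function $\eta$ whose transform is supported in that ball and equals 1 near the spectrum of $P$. Then $P=P*\eta$, while the convolution of $\eta$ with the tensor product is zero.

Consequently, if $\hat\nu$ vanishes on $[-1,1]$, then $\theta\mapsto\Phi(\mu+\theta\nu)$ is a polynomial of degree at most $W^p$, however large $n$ is. The perturbation $\nu$ that we need has no such spectral gap. It has only finitely many vanishing moments, which make its low-frequency part small. We treat that part in the same way at a coarser scale, and iterate.

Fix an integer $r>2p$. Put $w(t)=(1+|t|)^{-r-2}$, $w_R(t)=R^{-1}w(t/R)$ and

$$\mathcal V_R=\Big\{v\in L^1(\mathbb R;\mathbb C):\ |v|\le w_R,\ \ \int t^jv(t)\,dt=0\ \text{ for }0\le j<r\Big\}.$$

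This set is convex and balanced, and it contains the real and imaginary parts of its elements. The next lemma is proved in the Appendix.

**Lemma 3.2.** *There is $C_1=C_1(r)$ such that $v*\kappa_{TR}\in C_1T^{-r}\mathcal V_{TR}$ whenever $v\in\mathcal V_R$, $R>0$ and $T\ge1$.*

The following growth estimate takes the place of a bound on the degree.

**Lemma 3.3.** *There are a probability density $\mu_0$ supported in $(-\infty,0]$ and a real function $\nu\in L^1(\mathbb R)$, both depending only on $p$, with the following properties. The function $\mu_0+\theta\nu$ is a probability density for $0\le\theta\le1$, the number $\beta=\int_1^\infty\nu$ is positive, and for all $n$, $W$ and $P$ as above,*

$$|\Phi(\mu_0+\theta\nu)|\le\exp\big(CW^p\sqrt{|\theta|}\big),\qquad\theta\in\mathbb C,\ |\theta|\le1 . \tag{9}$$

**Proof.** Let $\psi$ equal $w$ on $(0,\infty)$ and zero on $(-\infty,-1)$. On $[-1,0]$ let it be the polynomial of degree less than $r$ which makes the moments of $\psi$ of order less than $r$ vanish. Then $\psi\in C_2\mathcal V_1$ for some $C_2\ge1$. Put $\psi_R(t)=R^{-1}\psi(t/R)$, $B=2+4C_2$ and $b=1/B$. Since $r>2p$, we can fix $T\ge1$ so large that

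$$\delta_0:=2B(1+B)C_1T^{-r}\qquad\text{satisfies}\qquad2\sqrt{\delta_0}\,T^p\le\tfrac12 . \tag{10}$$

For $k\ge0$ let $R_k=T^k$, $a_k=2^{-k}$ and $s_k=a_kw_{R_k}1_{(-\infty,0]}$. The sum of all the $s_k$ has integral $2/(r+1)<1$. Let $\mathcal M_k$ be the set of probability densities $\mu$ with $\mu\ge\sum_{j\ge k}s_j$, and define

$$U_k=\sup\big\{\log^+|\Phi(\mu+ba_kv)|:\ \mu\in\mathcal M_k,\ v\in\mathcal V_{R_k}\big\}.$$

Since $\|w\|_1\le1$, we have $U_k\le n\log2$ for every $k$.

For $v=v_1+iv_2\in\mathcal V_{R_k}$ with $v_1,v_2$ real, and for $0<\delta\le1$, consider the curve

$$\Gamma_\delta(\zeta)=\delta v_1+\sqrt\delta\,\zeta v_2+2(\zeta^2+\delta)\psi_{R_k},\qquad\zeta\in\mathbb C .$$

It satisfies $\Gamma_\delta(i\sqrt\delta)=\delta v$, and $\Gamma_\delta(\zeta)\in B\mathcal V_{R_k}$ for $|\zeta|\le1$. For real $\zeta$ the function $\Gamma_\delta(\zeta)$ is real, and it is non-negative on $(0,\infty)$ because $\delta+\sqrt\delta|\zeta|\le2(\zeta^2+\delta)$. On $(-\infty,0]$ we have $ba_k|\Gamma_\delta(\zeta)|\le s_k$ for $|\zeta|\le1$. Hence

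$$\mu+t\,\Gamma_\delta(\zeta)\in\mathcal M_{k+1}\qquad\text{for }\mu\in\mathcal M_k,\ \ 0\le t\le ba_k,\ \ \zeta\in[-1,1]. \tag{11}$$

*Step 1: small perturbations.* We claim that for $\mu\in\mathcal M_k$, $v\in\mathcal V_{R_k}$ and $0<\delta\le1$,

$$|\Phi(\mu+\delta b^2a_kv)|\le\exp\big(2\sqrt\delta\,U_k\big). \tag{12}$$

The polynomial $\zeta\mapsto\Phi(\mu+b^2a_k\Gamma_\delta(\zeta))$ has modulus at most $e^{U_k}$ on the unit disc, by the definition of $U_k$. By (11) it has modulus at most 1 on $[-1,1]$. In the upper half-disc, the harmonic measure of the semicircle at the point $iy$ is $(4/\pi)\arctan y\le2y$. The two-constants theorem [13] at $\zeta=i\sqrt\delta$ gives (12).

*Step 2: passing to the next scale.* We claim that

$$U_k\le2(WR_{k+1})^p+2\sqrt{\delta_0}\,U_{k+1}. \tag{13}$$

Let $\mu\in\mathcal M_k$ and $v\in\mathcal V_{R_k}$. Put $D(\zeta)=\Gamma_1(\zeta)-v$ and

$$h(\zeta)=\Phi\Big(\mu+ba_kv+ba_k\big(D(\zeta)-D(\zeta)*\kappa_{R_{k+1}}\big)\Big).$$

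Since $D(i)=0$, we have $h(i)=\Phi(\mu+ba_kv)$. The part of the argument that depends on $\zeta$ is quadratic in $\zeta$, and its Fourier transform vanishes on $[-1/R_{k+1},1/R_{k+1}]$. Expanding the product in $\Phi$ and using (8), we see that $h$ is a polynomial of degree at most $2(WR_{k+1})^p$.

For $\zeta\in[-1,1]$ we write the same argument as

$$\big(\mu+ba_k\Gamma_1(\zeta)\big)-ba_k\,D(\zeta)*\kappa_{R_{k+1}} .$$

The first term belongs to $\mathcal M_{k+1}$ by (11). By Lemma 3.2 the second belongs to

$$ba_k(1+B)C_1T^{-r}\,\mathcal V_{R_{k+1}}=\delta_0b^2a_{k+1}\mathcal V_{R_{k+1}} .$$

Thus (12), applied at level $k+1$, gives $|h|\le\exp(2\sqrt{\delta_0}\,U_{k+1})$ on $[-1,1]$. The Bernstein–Walsh inequality [13] states that $|h(i)|\le(1+\sqrt2)^{\deg h}\max_{[-1,1]}|h|$. As $\log(1+\sqrt2)<1$, we obtain (13).

*Step 3: conclusion.* The sequence $(U_k)$ is bounded. Iterating (13) and using (10), we get

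$$U_0\le2W^pT^p\sum_{k\ge0}\big(2\sqrt{\delta_0}\,T^p\big)^k\le4T^pW^p .$$

Take $\mu_0=\frac{r+1}2\sum_{k\ge0}s_k\in\mathcal M_0$ and $\nu=b^2\psi/C_2$. The function $\nu$ has integral zero, is positive on $(0,\infty)$, and satisfies $|\nu|\le s_0\le\mu_0$ on $(-\infty,0]$. This gives the first two assertions. For $\theta\ne0$, estimate (9) is (12) with $k=0$, $\delta=|\theta|$ and $v=\theta\psi/(C_2|\theta|)$. For $\theta=0$ it is clear. □

**Proof of Theorem 3.1.** We may assume that $E=\|F-f_m\|_\infty$ is finite. It is positive because $F$ is smooth. Put $n=m-1$, $L=16E$ and

$$P(x)=\frac{F(Lx,L)-F(Lx,0)}{18E},\qquad x\in\mathbb R^n .$$

Then $P\in\mathcal B_p(W)$ with $W=16E\sigma$. The numerator differs by at most $2E$ from

$$L\big(\max\{f_n(x),1\}-\max\{f_n(x),0\}\big)\in[0,L].$$

Hence $|P|\le1$, with $P\ge3/4$ where $f_n\le0$ and $P\le1/4$ where $f_n\ge1$. Comparing $P(0)$ with $P(e_1)$ and using Bernstein's inequality, we get $W\ge1/2$. This settles the case $n<2/\beta$, so we assume $n\ge2/\beta$.

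Let $\phi(\theta)=\Phi(\mu_0+\theta\nu)$ and $\rho=(2W)^{-2p}\le1$. By (9) we have $|\phi|\le C$ on the disc $|\theta|\le\rho$. Schwarz's lemma on this disc, together with the bound $|\phi|\le1$ on $[0,1]$, gives

$$|\phi(\theta)-\phi(0)|\le CW^{2p}\,\theta,\qquad0\le\theta\le1 . \tag{14}$$

Since $\mu_0$ is supported in $(-\infty,0]$, we have $\phi(0)\ge3/4$. Under the density $\mu_0+\theta\nu$ each coordinate exceeds 1 with probability $\beta\theta$, so $\phi(\theta)\le1/4+(1-\beta\theta)^n$. At $\theta=2/(\beta n)$ this is less than $1/2$. Now (14) yields $W^{2p}\ge cn$, which is the required estimate. □

## 4. Band-limited approximations for maxima of affine functions

In this section we consider

$$\ell^{(m)}(x)=\max\{\ell_j(x):\ 1\le j\le m\},\qquad\ell_j(x)=a_j\cdot x+b_j,\quad x\in\mathbb R^n .$$

Composing the function of Theorem 2.1 with $(\ell_1,\dots,\ell_m)$ may multiply the Euclidean radius of its spectrum by the norm of the matrix with rows $a_j$. For unit vectors $a_j$ this norm can be $\sqrt m$. A different construction shows that the exponent $1/4$ is nevertheless valid for every configuration of slopes.

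**Theorem 4.1.** *Let $m\ge2$, $n\ge1$, $\sigma>0$, and suppose $|a_j|\le1$ for all $j$. There is $F\in\mathcal B_2(\sigma)$ on $\mathbb R^n$ such that*

$$\|F-\ell^{(m)}\|_\infty\le C\,\frac{m^{1/4}\log m}{\sigma},$$

*where $C$ is an absolute constant.*

**Remark 4.2.** By Theorem 3.1 the exponent $1/4$ cannot be lowered. We do not know whether the factor $\log m$ can be removed, or whether $F$ can be chosen convex.

Let $\ell_{(1)}(x)\ge\dots\ge\ell_{(m)}(x)$ be the values $\ell_j(x)$ in decreasing order. For a real polynomial $v$ put $\Lambda_v=\sum_{i=1}^mv(i)\,\ell_{(i)}$. We need the following lemma.

**Lemma 4.3.** *Suppose $\deg v<d$ for a positive integer $d$, and $\sum_{i=1}^m|v(i)|\le1$. Then there is $F\in\mathcal B_2(\sigma)$ with $\|F-\Lambda_v\|_\infty\le C\sqrt d\,(\log m)/\sigma$.*

**Proof.** Only the values $v(1),\dots,v(m)$ matter, so we may assume $d\le m$. The change $\ell_j(x)\mapsto s\ell_j(x/s)$ preserves the slopes. It is therefore enough to find $F\in\mathcal B_2(C\sqrt{d\log m})$ with error at most $C\sqrt{\log m}$.

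Counting subsets according to the rank of their smallest element gives

$$\sum_{|S|=k}\ \min_{j\in S}\ell_j=\sum_{i=1}^m\binom{i-1}{k-1}\ell_{(i)} .$$

Newton's interpolation formula gives $v(i)=\sum_{k=1}^dc_k\binom{i-1}{k-1}$, where $c_k$ is the forward difference of $v$ of order $k-1$ at 1. Thus $|c_k|\le2^{k-1}$ and

$$\Lambda_v=\sum_{1\le|S|\le d}c_{|S|}\min_{j\in S}\ell_j,\qquad\sum_{1\le|S|\le d}|c_{|S|}|\le(3m)^d . \tag{15}$$

Let $Z$ be a standard Gaussian vector in $\mathbb R^n$ and put $F_0(x)=\mathbb E\,\Lambda_v(x+Z)$. Order statistics are 1-Lipschitz for the supremum norm, so

$$\|F_0-\Lambda_v\|_\infty\le\mathbb E\max_j|a_j\cdot Z|\le\sqrt{2\log(2m)} .$$

We now remove the high frequencies of $F_0$. Choose the step function $\chi$ of Section 2 with $\chi'(t)$ proportional to $\exp(-1/(t(1-t)))$ on $(0,1)$, and put $u(t)=e^{-t/4}\chi(t)$. The function $u'+u/4=e^{-t/4}\chi'$ has compact support and belongs to the Gevrey class of order 2. Hence $|\hat u(\tau)|\le Ce^{-c\sqrt{|\tau|}}$.

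For $V>0$ let $F$ be obtained from $\Lambda_v$ by the Fourier multiplier $(1-\chi(|\xi|^2-V))e^{-|\xi|^2/2}$. Then $F\in\mathcal B_2(\sqrt{V+1})$. The difference $F_0-F$ corresponds to the Schwartz multiplier

$$M(\xi)=\chi(|\xi|^2-V)\,e^{-|\xi|^2/2}=\frac{e^{-V/4}}{2\pi}\int_{\mathbb R}\hat u(\tau)\,e^{-i\tau V}e^{-(1/4-i\tau)|\xi|^2}\,d\tau . \tag{16}$$

Each function $\min_{j\in S}\ell_j$ in (15) is 1-Lipschitz and depends only on the orthogonal projection of $x$ onto a subspace $H$ of dimension $l$, with $1\le l\le d$. On such a function $M$ acts as convolution on $H$ with the kernel $K_H$ whose Fourier transform is $M|_H$. This kernel has integral $M(0)=0$, so the result is bounded by $\int_H|y|\,|K_H(y)|\,dy$.

For $z=1/4-i\tau$, the kernel of $e^{-z|\xi|^2}$ on $H$ is $(4\pi z)^{-l/2}e^{-|y|^2/(4z)}$. Its modulus is $(4|z|)^{l/2}$ times a centred Gaussian density with variance $8|z|^2$ in each coordinate. Thus (16) gives

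$$\int_H|y|\,|K_H(y)|\,dy\le Ce^{-V/4}\sqrt d\int_{\mathbb R}e^{-c\sqrt{|\tau|}}(1+4|\tau|)^{d/2+1}\,d\tau\le e^{-V/4}m^{Cd},$$

where we used $d\le m$. By (15), the choice $V=C'd\log m$ with a large absolute constant $C'$ gives $\|F_0-F\|_\infty\le1$. □

**Proof of Theorem 4.1.** Let $J$ be given by Lemma 2.3(i). Put $w_0=0$ and $w_k(t)=J(t-1)^k$ for $k\ge1$. Then $w_k(1)=1$ and $\sum_{i=2}^m|w_k(i)|\le2^{-k}$ for $k\ge1$. The polynomials $v_k=w_k-w_{k-1}$ therefore satisfy

$$\deg v_k\le16k\sqrt m,\qquad\sum_{i=1}^m|v_k(i)|\le3\cdot2^{-k},\qquad\ell^{(m)}=\sum_{k\ge1}\Lambda_{v_k} .$$

By Lemma 4.3 there are $F_k\in\mathcal B_2(\sigma)$ with

$$\|F_k-\Lambda_{v_k}\|_\infty\le C2^{-k}\sqrt k\;m^{1/4}(\log m)/\sigma .$$

The series $F=\sum_kF_k$ converges locally uniformly, and its partial sums have a common linear growth bound. Hence $F\in\mathcal B_2(\sigma)$, and summing the errors completes the proof. □

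## 5. Comparisons with mollification and with Gaussian smoothing

In this section $p=2$ and all constants are absolute. Our first comparison shows that the order $m^{1/4}$ cannot be reached by convolution with a band-limited probability density.

**Theorem 5.1.** *Let $m\ge2$, and let $X$ be an integrable random vector in $\mathbb R^m$ whose characteristic function vanishes for $|\xi|>\sigma$. Then $F(x)=\mathbb Ef_m(x+X)$ satisfies*

$$\|F-f_m\|_\infty\ge c\,\frac{\sqrt m}{\sigma}.$$

**Proof.** Let $b=\mathbb EX$ and $A=\mathbb Ef_m(X-b)$. We have $F(0)\ge A+\min_ib_i$, and $F(te_i)-t\to b_i$ as $t\to+\infty$. Hence $\|F-f_m\|_\infty\ge A/2$.

Let $Y$ be the orthogonal projection of $X-b$ onto $H=\mathbf 1^\perp$. Its characteristic function on $H$ vanishes outside the ball of radius $\sigma$. By Fourier inversion, $Y$ has a density bounded by the volume of that ball, which is at most $(C\sigma/\sqrt m)^{m-1}$.

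The variable $f_m(Y)$ is almost surely positive and has mean $A$. Thus with probability at least $1/2$ the vector $Y$ lies in the simplex $\{y\in H:f_m(y)\le2A\}$. This simplex has volume $\sqrt m\,(2mA)^{m-1}/(m-1)!\le(CA)^{m-1}$. It follows that $1/2\le(CA\sigma/\sqrt m)^{m-1}$, which proves the claim. □

Next we interpolate between (2) and the bounds satisfied by Gaussian smoothing. For $\gamma\ge0$ let $E_\gamma(m,\sigma)$ be the infimum of $\|F-f_m\|_\infty$ over all $F\in C^\infty(\mathbb R^m)$ such that

$$\|\partial_h^{k+1}F\|_\infty\le\sigma^k(k!)^\gamma\qquad\text{for all }k\ge0\text{ and }|h|=1 . \tag{17}$$

**Theorem 5.2.** *For $0\le\gamma\le1/2$, $m\ge2$ and $\sigma>0$,*

$$c\,m^{(1-2\gamma)/4}(\log m)^{\gamma-2}\ \le\ \sigma E_\gamma(m,\sigma)\ \le\ C\,m^{(1-2\gamma)/4}(\log m)^{\gamma}.$$

*The upper estimate is attained by a convex, non-decreasing, symmetric function.*

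**Remark 5.3.** The quantity $E_\gamma$ is non-increasing in $\gamma$, so it is $O(\sqrt{\log m}/\sigma)$ for all $\gamma\ge1/2$. For fixed $\gamma$ and $\sigma$, the least error therefore grows like a positive power of $m$ if and only if $\gamma<1/2$. At $\gamma=0$ the logarithmic gap is closed by Theorem 3.1. For $0<\gamma<1/2$ we have not determined the exact logarithmic factor.

**Proof of Theorem 5.2.** By scaling we may take $\sigma=1$.

*The upper estimate.* Let $W=m^{1/4}$, and let $F_0\in\mathcal B_2(W)$ be given by Theorem 2.1, so that $\|F_0-f_m\|_\infty\le C$. Put $s=(\log m)^{-1/2}$ and $F_1(x)=\mathbb EF_0(x+sZ)$, with $Z$ a standard Gaussian vector. The gradient of $F_0$ lies in the simplex, so $\|F_1-f_m\|_\infty\le C+s\,\mathbb E|Z|_\infty\le C$.

Let $|h|=1$. Bernstein's inequality gives $\|\partial_h^{k+1}F_1\|_\infty\le W^k$. Gaussian integration by parts gives

$$\partial_h^{k+1}F_1(x)=s^{-k}\,\mathbb E\big[\partial_hF_0(x+sZ)\,\mathrm{He}_k(h\cdot Z)\big],$$

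where the Hermite polynomial $\mathrm{He}_k$ has Gaussian $L^2$ norm $\sqrt{k!}$. Hence also $\|\partial_h^{k+1}F_1\|_\infty\le s^{-k}\sqrt{k!}$. The geometric mean of the two bounds, with weights $1-2\gamma$ and $2\gamma$, is $L^k(k!)^\gamma$, where $L=W^{1-2\gamma}s^{-2\gamma}$. Thus $LF_1(x/L)$ satisfies (17), has the required structural properties, and has error at most $CL$.

*The lower estimate.* Let $F$ satisfy (17), with $E=\|F-f_m\|_\infty$ finite. The second difference of $t\mapsto F(te_1)$ at 0 with step $1/2$ is at most $1/4$ and at least $1/2-4E$. Thus $E\ge1/16$, and we may assume that $m$ exceeds a large absolute constant. Set

$$r=\lceil\log(2m)\rceil,\qquad A=4r^2E,\qquad d=\Big\lfloor\frac{\sqrt m}{2r^2}\Big\rfloor,\qquad k=rd .$$

Let $N$ be uniform on $\{0,\dots,r-1\}$. Let $\mu_0$ and $\mu_1$ be the laws of $A\cos((2N+1)\pi/r)$ and $A\cos(2N\pi/r)$. They have the same moments of order less than $r$, since $e^{ijt}$ has mean zero over $r$ equally spaced points of the circle for $0<|j|<r$. We have $\mu_1(\{A\})=1/r$. Since $1-\cos(\pi/r)\ge2/r^2$, the measure $\mu_0$ is supported in $[-A,A-8E]$.

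Put $\mu_\theta=(1-\theta)\mu_0+\theta\mu_1$ and $\phi(\theta)=\int F\,d\mu_\theta^{\otimes m}$ for $0\le\theta\le1$. Then

$$|\phi|\le A+E,\qquad\phi(0)\le A-7E,\qquad\phi(r^2/m)\ge A-2Ae^{-r}-E\ge A-2E .$$

Suppose a polynomial of degree less than $d$ were within $E$ of $\phi$ on $[0,1]$. It would be bounded there by $5r^2E$, and it would increase by at least $3E$ between $0$ and $r^2/m$. Markov's inequality [3] bounds its derivative by $2d^2\cdot5r^2E$, so we would have $3\le10d^2r^4/m\le5/2$. Hence there is no such polynomial, and Taylor's formula gives

$$\max_{[0,1]}\frac{|\phi^{(d)}|}{d!}\ge E\ge\frac1{16}. \tag{18}$$

On the other hand, $\phi^{(d)}(\theta)/d!$ is a sum over the sets $S\subset\{1,\dots,m\}$ of size $d$. In the term belonging to $S$, the function $F$ is integrated against $\mu_1-\mu_0$ in the variables of $S$ and against $\mu_\theta$ in the others. The equality of moments gives $|\int u\,d(\mu_1-\mu_0)|\le2A^r\|u^{(r)}\|_\infty/r!$ for smooth $u$. Using this in each variable of $S$, we obtain

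$$\frac{|\phi^{(d)}(\theta)|}{d!}\le\frac{(2m)^dA^k}{(r!)^d}\max_{|S|=d}\Big\|\prod_{i\in S}\partial_i^r\,F\Big\|_\infty . \tag{19}$$

Fix $x$. The homogeneous polynomial $h\mapsto\partial_h^kF(x)$ is bounded by $(k!)^\gamma$ on the real unit sphere. By polarization, its modulus at a complex point $h'+ih''$ is at most $e^k(k!)^\gamma(|h'|+|h''|)^k$. Its coefficient of $\prod_{i\in S}h_i^r$ is $k!\,(r!)^{-d}\prod_{i\in S}\partial_i^rF(x)$. Cauchy's estimate on the torus where $|h_i|=1$ for $i\in S$ and $h_i=0$ otherwise gives

$$\frac1{(r!)^d}\Big|\prod_{i\in S}\partial_i^r\,F(x)\Big|\le\big(e\sqrt{2d}\big)^k(k!)^{\gamma-1}.$$

We insert this in (19) and use $(2m)^d\le e^k$ and $k!\ge(k/e)^k$. Together with (18) this yields

$$\frac1{16}\le\big(e^3A\sqrt{2d}\;k^{\gamma-1}\big)^k .$$

Therefore $E\ge c\,r^{-1-\gamma}d^{1/2-\gamma}\ge c\,m^{(1-2\gamma)/4}r^{\gamma-2}$. □

## Appendix

Here we prove the three lemmas left over from Sections 2 and 3.

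**Proof of Lemma 2.3.** Let $n=\lceil4\sqrt m\rceil$ and $\tau=m/n^2\le1/16$. Define

$$J(t)=\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^8,\qquad t=m\sin^2\theta,\quad0\le\theta\le\frac\pi2 .$$

This is a polynomial in $t$ of degree $4(n-1)\le16\sqrt m$. It satisfies $J(0)=1$ and $0\le J(t)\le(\tau/t)^4$, which proves (i).

If $t\le\tau$, then $\sin\theta\le1/n$ and $n\theta\le\pi/2$, so $J(t)\ge(2/\pi)^8$. The polynomial

$$q_0(t)=\int_t^m(s-t)J(s)\,ds$$

has degree at most $18\sqrt m$ and is non-negative, non-increasing and convex on $[0,m]$. Moreover $q_0(0)\ge(2/\pi)^8\tau^2/2$ and $q_0(1)\le\tau^4/2$. Hence $q=q_0/q_0(0)$ satisfies $q(1)\le(\pi/2)^8/256<1/4$, which proves (ii). □

**Proof of Lemma 2.4.** Write $z_j+v_j=(1+\cos\zeta_j)/2$ with $\zeta_j=\alpha_j+i\beta_j$. Then

$$2+\beta_j^2\le2\cosh\beta_j=|\cos\zeta_j-1|+|\cos\zeta_j+1|\le2+4|v_j|,$$

so $|\beta|_\infty\le2\sqrt{|v|_\infty}$. Let $h(s)$ be the value of $Q$ at the point with coordinates $(1+\cos(\alpha_j+s\beta_j))/2$. The function $h$ is entire of exponential type at most $d|\beta|_\infty$, and $|h|\le1$ on the real axis. By the Phragmén–Lindelöf principle [2], $|Q(z+v)|=|h(i)|\le e^{d|\beta|_\infty}$. □

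**Proof of Lemma 3.2.** Convolution with a Schwartz function preserves the vanishing of the moments, so only the pointwise bound has to be shown. By scaling we may assume $TR=1$. Then $|v(y)|\le T(1+T|y|)^{-r-2}$ and $\int|y|^r|v(y)|\,dy\le CT^{-r}$. The moment conditions give

$$v*\kappa(t)=\int v(y)\Big(\kappa(t-y)-\sum_{j<r}\frac{\kappa^{(j)}(t)}{j!}(-y)^j\Big)dy .$$

For $|y|\le(1+|t|)/2$, Taylor's formula bounds the bracket by $C|y|^rw(t)$. This region contributes at most $CT^{-r}w(t)$.

For $|y|>(1+|t|)/2$ we estimate the two parts of the bracket separately. The sum over $j$ is again bounded by $C|y|^rw(t)$, because $|y|>1/2$. In this region we also have $|v(y)|\le T^{-r-1}|y|^{-r-2}\le CT^{-r}w(t)$, so the term $\kappa(t-y)$ contributes at most $CT^{-r}\|\kappa\|_1w(t)$. Altogether $|v*\kappa|\le C_1T^{-r}w$. □
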